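\documentclass[a4paper]{llncs}
\usepackage{fullpage,amsmath,amssymb,cite}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\suc}{\textsf{SUC}}
\newcommand{\buc}{\textsf{BUC}}

\title{Scheduling with cardinality dependent unavailability periods and shared maintenance crews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Jaykrishnan and Levin studied non-preemptive scheduling on identical machines that become unavailable for $U$ time units after every $k$ jobs. In their model any number of machines may be down at once. We ask what can be achieved when each unavailability period is a maintenance that needs one of $r$ crews, so that machines must wait for one another. For minimizing the number of machines subject to a common deadline, we give a deterministic polynomial time algorithm that uses $\opt+O(\log^3(\opt+1))$ machines and exceeds neither the deadline nor the number of crews. In particular, this problem has an AFPTAS. For minimizing the makespan we give an EPTAS. In both results $k$, $U$ and $r$ are part of the input, and $k$ and $U$ are the same for all machines.
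\end{abstract}

\section{Introduction}
Machines that need maintenance after a fixed number of jobs were introduced in \cite{LCL}. Jaykrishnan and Levin \cite{JL} gave an EPTAS for the scheduling variant of this model and an AFPTAS for its bin packing variant. In the model a maintenance starts the moment it is due, so the load of a machine depends only on its own jobs. A plant, however, usually has fewer maintenance crews than machines. We ask whether the two schemes survive this restriction, and we show that both do.

The restriction is particularly severe in the bin packing variant. Suppose that there are $n$ jobs of size zero and one crew, that a maintenance of length $1/(n-1)$ is needed between any two jobs of a machine, and that the deadline is $1$. One machine suffices, but a schedule that wastes an $\eps$ fraction of the crew's time needs about $\eps n$ machines. Thus an asymptotic scheme cannot afford to lose even a small fraction of the crew capacity.

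\subsubsection{Notation.}
All input numbers are rational. We write $[n]=\{1,\dots,n\}$ and $p(B)=\sum_{j\in B}p_j$. We assume that $1/\eps$ is an integer and that $\eps\le 1/10$. Constants hidden by $O(\cdot)$ are absolute.

\subsubsection{Problem definitions.}
We are given $n$ jobs with sizes $p_j\ge0$, positive integers $k$ and $r$, and a duration $U>0$. Jobs run without preemption on identical machines. A machine that has processed $k$ jobs since time $0$, or since its last maintenance, must be maintained before it processes another job. A maintenance lasts $U$ consecutive time units, and \emph{at most $r$ of them may be in progress at any time}. Machines may wait. Without loss of generality $k,r\le n$.

In \textsc{Scheduling with Unavailability and Crews} (\suc) there are $m$ machines and we minimize the makespan. In \textsc{Bin packing with Unavailability and Crews} (\buc) all sizes are at most $1$, all jobs must complete by time $1$, and we minimize the number of machines. For $r=n$ no machine has to wait, and we recover the two problems of \cite{JL}. For $k=n$ we get classical makespan minimization and bin packing.

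Our results also hold if a machine may be maintained after fewer than $k$ jobs. To see this, add $d$ jobs of size zero for each $d=0,\dots,nk$, keep the best of the resulting solutions, and delete the added jobs.

\subsubsection{Definitions of approximation schemes.}
Let $\opt$ be the optimal cost of an instance $I$. An EPTAS returns a solution of cost at most $(1+\eps)\opt$ in time $f(1/\eps)\cdot|I|^{O(1)}$ for a computable $f$. An AFPTAS returns a solution of cost at most $(1+\eps)\opt+f(1/\eps)$ in time polynomial in $|I|$ and $1/\eps$.

\subsubsection{Related results.}
The closest work is \cite{JL}. It extends the EPTAS for scheduling with cardinality constraints \cite{CJLZ} and the AFPTAS for bin packing with cardinality constraints \cite{EL}. Lee and Chen \cite{LC} gave exact algorithms for a model in which each machine is maintained once, possibly with only one maintenance allowed at a time. For $k=1$ our crews act like setup servers with equal setup times, except that the first job of a machine needs no setup. For complexity results and list scheduling bounds with such servers see \cite{KW,HPS,KW2}, and for a recent account see \cite{HW}. In those models the work between two visits of a server is a given job, whereas here the algorithm has to compose it. We know of no earlier work on \suc\ or \buc\ for general $k$ and $r$.

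For classical bin packing, additive errors of $O(\log^2\opt)$ and $O(\log\opt)$ were obtained in \cite{KK} and \cite{HR}. An error of $O(\log^2 n)$ under cardinality constraints was obtained in \cite{Ro}. It is NP-hard to achieve any constant error \cite{OA}, or even an error of $o(\log^*\opt)$ \cite{DA}, and these bounds carry over to \buc. We do not know whether our exponent $3$ can be lowered. Since \suc\ is strongly NP-hard, it has no FPTAS unless P=NP.

We borrow several ideas. Rounding bin packing solutions through the discrepancy of permutations \cite{Bo} is due to \cite{EPR}. The three lists of starts, lengths and ends of intervals appear in the lower bound constructions of \cite{DA,Ri}. Our EPTAS follows \cite{CJLZ,JL} in placing large jobs by configurations and small jobs fractionally.

\subsubsection{Paper outline.}
Section~\ref{sec:eptas} reformulates both problems and gives the EPTAS for \suc\ (Theorem~\ref{thm:eptas}). Section~\ref{sec:afptas} proves our main result, the bound of $\opt+O(\log^3(\opt+1))$ machines for \buc\ (Theorem~\ref{thm:main}). From Section~\ref{sec:eptas} it needs only the notion of a timetable and Lemmas~\ref{lem:timetable} and~\ref{lem:split}.

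\section{An EPTAS for \suc}\label{sec:eptas}
\paragraph*{An overview of the scheme.}
We cut time into a constant number of windows. A long batch of jobs reserves a machine for whole windows. For the short batches of a window, a theorem of M.~Hall shows that two volume bounds suffice if one machine can be spared. If none can be spared, then the window has only a few free machines, and we describe their work by patterns on a finer time scale. A mixed-integer linear program makes all these choices together with the grouping of jobs into batches.

\subsection{Reformulation}
A \emph{batch} $B$ is a set of at most $k$ jobs. Its \emph{size} is $p(B)$ and its \emph{length} is $\ell(B)=U+p(B)$. A \emph{timetable} partitions the jobs into batches and gives each batch a \emph{start} $t\in\{-U\}\cup[0,\infty)$. The batch \emph{completes} at $t+\ell(B)$. It is \emph{initial} if $t=-U$. Otherwise its jobs are preceded by a maintenance during $[t,t+U)$.

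Each batch is marked as regular or final. A \emph{regular} batch has exactly $k$ jobs and \emph{occupies} $[t,t+\ell(B))$. A \emph{final} batch occupies $[t,\infty)$. The right endpoint of this interval is the \emph{end} of the batch. The \emph{width} of a timetable is the largest number of batches that occupy a common time. Every timetable must satisfy the \emph{crew condition}: each interval $[\tau,\tau+U)$ with $\tau\ge0$ contains at most $r$ starts.

\begin{lemma}\label{lem:timetable}
A schedule on $m$ machines with makespan at most $T$ exists if and only if there is a timetable of width at most $m$ whose batches complete by $T$. The conversions take polynomial time.
\end{lemma}
\begin{proof}
Given a schedule, cut the job sequence of each machine at its maintenances and mark the last batch as final. Run each batch without idle time from time $0$ or from the end of its maintenance. Conversely, delete empty batches and color the occupied intervals greedily with $m$ colors. In each color only the first batch can be initial, and only the last can have fewer than $k$ jobs. Omit the maintenance of the first batch, if it has one.
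\qed\end{proof}

We will also \emph{stretch} timetables. Suppose that the sizes of the initial batches and the lengths of the other batches grow by a factor of at most $\rho\ge1$. Multiplying all non-negative starts by $\rho$ then gives a timetable of no larger width, whose makespan is at most $\rho$ times the old one.

The next lemma is a standard rounding step, in the spirit of \cite{ST,CJLZ}.

\begin{lemma}\label{lem:split}
Let $x_{j\kappa}\ge0$, with $\sum_\kappa x_{j\kappa}=1$ for all $j$, be a fractional assignment of jobs to containers. In polynomial time we can partition the jobs into sets $J_\kappa\subseteq\{j:x_{j\kappa}>0\}$ such that, for every real $z$, the number of jobs of $J_\kappa$ larger than $z$ is the floor or the ceiling of $\sum_{j:p_j>z}x_{j\kappa}$. For nonempty $J_\kappa$ we have
\[p(J_\kappa)\le\sum_jx_{j\kappa}p_j+\max_{j\in J_\kappa}p_j .\]
If $\sum_jx_{j\kappa}$ is an integer, then $\min\{p_j:x_{j\kappa}>0\}$ may be subtracted from this bound.
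\end{lemma}
\begin{proof}
The assignment equations and the floor and ceiling bounds are indexed by two laminar families of variables, so they define an integral polytope. Now integrate the number of jobs larger than $z$ over $z\ge0$. It exceeds its fractional value by less than $1$, and it vanishes from $\max_{j\in J_\kappa}p_j$ on. If $\sum_jx_{j\kappa}$ is an integer, it equals its fractional value below the stated minimum.
\qed\end{proof}

M.~Hall \cite{Ha} proved that if the sum of the integers $b_1,\dots,b_N$ is divisible by $N$, then there is a bijection $\pi:[N]\to\{0,\dots,N-1\}$ for which the numbers $\pi(i)+b_i$ are distinct modulo $N$. His exchange argument finds $\pi$ in polynomial time. We combine this with the averaging argument known from juggling sequences \cite{BEGW}.

\begin{lemma}\label{lem:hall}
Let $\ell_1,\dots,\ell_N\ge0$, $H>0$ and an integer $q\ge1$ satisfy $NU\le rH$ and $\sum_i\ell_i\le(q-1)H$. In polynomial time we can find starts $t_i\in[0,H)$ that satisfy the crew condition, such that no time lies in more than $q$ of the intervals $[t_i,t_i+\ell_i)$.
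\end{lemma}
\begin{proof}
Assume $N\ge1$ and let $u=H/N$. Since $\sum_i\lceil\ell_i/u\rceil\le qN$, there are integers $b_i\ge\ell_i/u$ with sum $qN$. Take $\pi$ from Hall's theorem and put $t_i=\pi(i)u$. These are distinct multiples of $u\ge U/r$, so the crew condition holds. Consider the intervals $[\pi(i)+jN,\pi(i)+b_i+jN)$ for $i\in[N]$ and $j\in\mathbb Z$. At every integer exactly one of them starts and exactly one ends. Hence all points are covered equally often, namely $\sum_ib_i/N=q$ times.
\qed\end{proof}

\subsection{Preprocessing}
\subsubsection{Rounding and guessing the makespan.}
Round the positive sizes up to powers of $1+\eps$. By stretching, this costs a factor of $1+\eps$. The optimum is zero only if all sizes are zero and $n\le mk$. Otherwise it lies in $[L,2nL]$ for a positive $L\in\{p_{\max},\max\{p_{\max},U\}\}$, according to whether an optimal schedule uses a maintenance. We try $O(\eps^{-1}\log 2n)$ values and rescale. It then suffices to find a schedule of makespan $1+O(\eps)$, assuming that there is a schedule $S$ of makespan at most $1$. We view $S$ also as a timetable.

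\subsubsection{Batch classification.}
Give each non-initial batch of $S$ the \emph{cost} $\ell(B)/m+U/r$. The total cost is at most $2$. The intervals $(\eps v,v/\eps]$ for $v=U\eps^{-2h}$, $h\in[1/\eps]$, are disjoint. We guess one of them for which the batches with length in the interval cost at most $2\eps$ in total.

Let $\theta=\eps^{2/\eps+3}$. In the same way we guess an interval $(\theta^{h+1},\theta^h]$, $h\in[1/\eps+1]$, that has cost at most $2\eps$ and does not contain $U$. Put $w=\eps^2\theta^h$. There are two cases.
\begin{itemize}
\item Case I: $U>\theta^h=w/\eps^2$.
\item Case II: $U\le\theta^{h+1}$. Then $U/\eps^2\le v\le\eps w$.
\end{itemize}
A batch of $S$ is \emph{long} if it is initial, final, or of length greater than $w/\eps^2$. In Case I all batches are long. A batch that is not long is \emph{medium} if its length lies in one of the two guessed intervals. Medium batches have length at most $\eps$ and total cost at most $4\eps$. Each remaining batch has length at most $\eps w$. It is \emph{tiny} if its length is at most $\eps v$, and \emph{small} if its length exceeds $v/\eps$.

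Let $A=1/w+1/\eps+1$. For $a\in[A]$, \emph{window} $a$ of $S$ is $[(a-1)w,aw)$. In the output, window $a$ will be $[aW,(a+1)W)$ for $a=0,\dots,A$, where $W=(1+20\eps)w$.

\subsection{The mixed-integer linear program (MILP)}
All variables are non-negative. All of them are integral, except for $V_a$ and $x_{s\kappa}$ below. A \emph{box} is room for one batch, with a bound on its size that we call the \emph{capacity}.

\subsubsection{Long boxes.}
A type of long box consists of indices $0\le a\le b\le A$ and a mark, regular or final, where $b=A$ for final types. Such a box reserves a machine for windows $a,\dots,b$. If $a=0$, it is initial and has capacity $(b+1)W$. If $a\ge1$ in Case I, it starts at $aW$ and has capacity $(b+1-a)W-U$. If $a\ge1$ in Case II, its maintenance will lie inside window $a$, and its capacity is $(b-a)W$.

For each type of positive capacity, a variable counts its boxes. Let $g_a$ be the number of boxes with first index $a$, and let $\mu_a$ be $m$ minus the number of boxes that reserve window $a$. We require $\mu_a\ge0$ for all $a$. In Case I we also require
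\begin{equation}\label{eq:crew}
\sum_{a\le a'<a+U/W}g_{a'}\le r\qquad\forall a\in[A].
\end{equation}

\subsubsection{Pools and patterns (Case II only).}
For $a=0,\dots,A$ there is a \emph{pool} of $N_a$ regular batches of total size at most $V_a$. Pool $0$ stands for the medium batches and has \emph{grain} $\eps$. Pool $a\ge1$ belongs to window $a$ and has grain $\eps w$. We require that $V_a$ is at most $N_a$ times the grain, and that
\begin{equation}\label{eq:medium}
(V_0+N_0U)/m+N_0U/r\le4\eps .
\end{equation}
For each $a\in[A]$ we guess whether the window is \emph{fluid} or \emph{detailed}. A fluid window has a variable $s_a\le\min\{1,g_a\}$ and the constraints
\begin{equation}\label{eq:fluid}
(N_a+g_a)U\le r(1+3\eps)w,\qquad V_a+N_aU\le(\mu_a+s_a-1)(1+3\eps)w .
\end{equation}

A \emph{pattern} $P$ is a possibly empty list of regular boxes, called tiny boxes, whose starts and capacities are non-negative multiples of $\eps U$. When filled to capacity, these boxes must lie in $[0,(1+\eps)^2v]$, satisfy the crew condition, and have width $d(P)\le1/\eps$. The type of a tiny box is its capacity.

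For a detailed window we require $g_a=0$ and fix $\mu_a$ to a guessed value of at most $1/\eps$. There is a variable $y_{aP}$ for each pattern with $d(P)\le\mu_a$. With $F=\lceil(1+\eps)w/v\rceil$, we require
\begin{equation}\label{eq:detail}
\sum_Py_{aP}=\lceil(1+3\eps)F\rceil,\qquad \frac{V_a}{v}+N_a\le\sum_P(\mu_a-d(P))\,y_{aP}.
\end{equation}

\subsubsection{Configurations and assignment variables.}
The grain of a long box is $\eps w$, and that of a tiny box is $\eps U$. A \emph{configuration} $c$ for a box type $\beta$ is a multiset of at most $k$ job sizes, all larger than the grain, whose sum $p(c)$ is at most the capacity $C_\beta$. A variable $z_{\beta c}$ counts the boxes with this configuration. We require that $\sum_cz_{\beta c}$ equals the number of boxes of type $\beta$. For tiny types this number is linear in $y$.

The \emph{containers} are the pools and the pairs $(\beta,c)$. For each container $\kappa$ and each job size $s$ not exceeding its grain, $x_{s\kappa}$ is the number of jobs of size $s$ in $\kappa$. The remaining constraints are as follows.
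\begin{enumerate}
\item For each size $s$, its occurrences in the chosen configurations and the values $x_{s\kappa}$ add up to the number of jobs of size $s$.
\item Pool $a$ receives exactly $kN_a$ jobs, of total size at most $V_a$.
\item Container $(\beta,c)$ receives total size at most $(C_\beta-p(c))z_{\beta c}$. It receives exactly $(k-|c|)z_{\beta c}$ jobs if $\beta$ is regular, and at most that many if $\beta$ is final.
\end{enumerate}

The numbers $A$ and $v/U$, and all ratios of capacity to grain, are bounded by functions of $\eps$. So are the numbers of patterns, configurations, guesses for the windows, and integer variables. Hence all these MILPs can be solved in time $f(1/\eps)|I|^{O(1)}$ by \cite{Le}.

\begin{theorem}\label{thm:feasible}
If $S$ exists, then the MILP is feasible for some choice of the guesses.
\end{theorem}
\begin{proof}
\emph{Long batches.} Take a long batch with start $t$, length $\ell$ and completion time $C$. Let $b=A$ if it is final and $b=\lfloor C/w\rfloor$ otherwise. If it is initial, let $a=0$. The capacity is then at least $C$, its size. Otherwise it starts in some window $a_0$, and we will choose $a$ with $a_0<a\le a_0+1/\eps$. Then $aw\le t+w+w/\eps$. For a final batch this gives $(b-a)w\ge1-t\ge\ell$. For a regular one it gives $(b-a)w\ge\ell-(2+1/\eps)w\ge(1-2\eps)\ell$. So $(b-a)W\ge\ell$, and the batch fits its box.

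In $S$, a long batch occupies its machine throughout each window of positive index that it reserves. Window $0$ is reserved only by initial batches. Hence $\mu_a\ge0$, and the tiny and small batches that start in window $a$ run on at most $\mu_a$ machines.

In Case I choose $a=a_0+1$. Two batches counted in the same sum \eqref{eq:crew} start in $S$ less than $(U/W+1)w<U$ apart, so \eqref{eq:crew} holds.

In Case II each window contains at most $\Gamma=r\lceil w/U\rceil$ starts. Let $g^0_a$ of those in window $a$ belong to long batches. These batches join a first-in first-out queue at the end of the window. Before that, window $a$ serves up to $g_a^0+\lceil\eps\Gamma\rceil$ batches from the queue, and they receive first index $a$. By induction the queue never holds more than $\Gamma$ batches, so each is served within $1/\eps$ windows. Moreover, $g_a$ plus the number of tiny and small batches that start in window $a$ is at most $\Gamma+\lceil\eps\Gamma\rceil\le r(1+3\eps)w/U$.

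\emph{Pools and fluid windows.} Put the medium batches in pool $0$, which satisfies \eqref{eq:medium}. Declare window $a$ fluid if $g_a\ge1$ or $\mu_a>1/\eps$. In that case set $s_a=\min\{1,g_a\}$, and put all tiny and small batches that start in the window in pool $a$. Their total length is at most $\mu_a(1+\eps)w$, so \eqref{eq:fluid} holds.

\emph{Detailed windows.} The tiny and small batches that start in any other window $a$ lie within $F$ consecutive \emph{frames} of length $v$. Consider the tiny ones that start in one frame, and measure time from the beginning of that frame. Round their sizes up to multiples of $\eps U$, stretch by $1+\eps$, and round their starts down to multiples of $\eps U$. The last step creates no machine or crew conflict, because $U$ and all lengths are multiples of $\eps U$. We obtain a pattern $P$, and $d(P)$ is at most the number of machines that these batches use in $S$.

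Put the small batches in pool $a$, so that $N_a\le\eps F\mu_a$. A small batch of length $\ell$ covers at least $\ell/v-2$ whole frames, in which its machine starts no tiny batch. Therefore
\[\frac{V_a}v+N_a\le\sum_{\text{frames}}(\mu_a-d(P))+3\eps F\mu_a .\]
Adding $\lceil3\eps F\rceil$ empty patterns gives \eqref{eq:detail}.

Finally, the jobs of each box that exceed its grain define its configuration, and all other jobs define $x$.
\qed\end{proof}

\subsection{Converting the MILP solution into a schedule}
\begin{theorem}\label{thm:convert}
A feasible solution of the MILP can be converted into a schedule of makespan $1+O(\eps)$ in time $f(1/\eps)|I|^{O(1)}$.
\end{theorem}
\begin{proof}
\emph{Forming the batches.} Fill the configurations with jobs of the required sizes. Spread each remaining job over the containers in proportion to $x$, and apply Lemma~\ref{lem:split}. The cardinality constraints still hold, and each container exceeds its size bound by at most one grain.

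Deal the jobs of each container to its batches cyclically, in non-increasing order of size. A batch then gets at most the average size plus one grain. Every regular batch has exactly $k$ jobs, and every final batch has at most $k$. A box exceeds its capacity by at most two grains, and a pool batch has size at most three grains. For now, treat each box as if its size were its capacity.

\emph{Long boxes.} Since $\mu_a\ge0$, interval coloring assigns the long boxes to machines and leaves $\mu_a$ machines free in window $a$. In Case I the crew condition follows from \eqref{eq:crew}. In Case II every maintenance will lie inside one window, so we treat the windows separately.

\emph{Fluid windows.} If $s_a=1$, borrow the machine of one long box with first index $a$. Apply Lemma~\ref{lem:hall} with $H=(1+4\eps)w$ and $q=\mu_a+s_a$. The lengths are those of the pool batches, together with a zero for each of the other $g_a-s_a$ boxes with first index $a$. The hypotheses follow from \eqref{eq:fluid}. Indeed, if $N_a\ge1$ then $q\ge2$, so the extra grain is absorbed.

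The pool batches run on the $q$ available machines. The $g_a-s_a$ boxes are maintained on their own machines at the starts found. All this takes at most $(1+8\eps)w$ time. We then maintain the borrowed machine, if there is one.

\emph{Detailed windows.} Create $y_{aP}$ frames with pattern $P$, and $\lceil\eps w/v\rceil$ further empty frames. Order them by non-increasing $d(P)$. Each frame now has length $(1+4\eps)v$, and together they take at most $(1+17\eps)w$. A frame begins with $\mu_a$ consecutive periods of length $U$, one for each free machine. These take at most $\eps v$. Its pattern then runs on the first $d(P)$ free machines.

For each free machine, the frames in which it is unused form a suffix. A pool batch $B$ takes $\lfloor p(B)/v\rfloor+1$ such frames, and it is maintained in that machine's period of the first one. We fill the machines one at a time, adding batches as long as they start in an existing frame. By \eqref{eq:detail} and the extra frames, all pool batches are placed. They complete within $(1+20\eps)w=W$ of the beginning of the window. There may be exponentially many frames, but at most $n$ have a nonempty pattern, so all starts can be computed without listing them.

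\emph{Completion.} Stretching by $1+2\eps$ restores the true sizes of the boxes. The makespan is then at most $(1+2\eps)(A+1)W=1+O(\eps)$.

Pool $0$ is run before this whole schedule. Any free machine takes a batch, processes it, and is then maintained as soon as a crew is free. All crews are busy for a total time of at most $N_0U/r$. At any other time no machine waits for a crew, so either all machines are being used or maintained, or the batch that is finished last is in progress. By \eqref{eq:medium} this phase takes $O(\eps)$ time. After it every machine can again process $k$ jobs.
\qed\end{proof}

\begin{theorem}\label{thm:eptas}
There is an EPTAS for \suc.
\end{theorem}
\begin{proof}
Return the best schedule over all guesses, apply Theorems~\ref{thm:feasible} and~\ref{thm:convert}, and scale $\eps$ by a constant.
\qed\end{proof}

\section{An AFPTAS for \buc}\label{sec:afptas}
\paragraph*{Overview.}
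Stretching is no longer allowed, and we cannot discard a fraction of the maintenances. We compute a fractional timetable and read off from it integral maintenance times, called slots. We divide its batches into classes by length. Each class is rounded with an error of $O(\log^3\opt)$ machines, and no slot of a class of short batches is lost.

The number of classes is not bounded in terms of $\opt$, so these errors must not add up. We therefore remove the excess batches of each class and move them into the room left by much longer classes. A moved batch obtains a crew by taking either an idle crew or the slot of a very short batch. The very short batch then takes a vacated slot.

Throughout, $M$ is an integer that is at least a sufficiently large absolute constant $M_0$, and $M\le\max\{n,M_0\}$.

\subsection{The linear program}
A \emph{fractional timetable} is a list of batches, each with a start, a mark and a positive weight. All batches complete by time $1$, and the batches that contain any given job have total weight exactly $1$. The width and the crew condition are defined by summing weights. We freely split a batch into copies that share its weight.

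\begin{lemma}\label{lem:lp}
If $M\ge\opt$, a fractional timetable of width at most $M+1$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $Q$ be a common denominator of $U$ and the sizes. An optimal timetable remains feasible when its starts are rounded down to multiples of $1/Q$. A \emph{route} is a sequence of at most $n$ batches with such starts that occupy disjoint intervals and complete by time $1$. Its first batch, if there is one, is initial. A job may appear in several batches of a route.

For a route, let $a_j$ be the number of appearances of job $j$. Let $c_\tau$ be its number of starts in $[\tau,\tau+U)$, for $\tau\in\{0,1/Q,\dots,1\}$. Consider the functions
\[Ma_j-1,\qquad 1-Ma_j,\qquad Mc_\tau-r .\]
Each is bounded by $nM$ in absolute value. Each has average at most $0$ over the $M$ routes, some possibly empty, of an optimal solution. So every convex combination of them is at most $0$ on some route.

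Let $\eta=1/(2n)$. Suppose that, for any convex combination that arises, we can find a route of value at most $\eta/2$. The multiplicative weights method \cite{AHK} then finds $T=O(n^2M^2\eta^{-2}\log(n+Q))$ routes over which each function has average at most $\eta$. Give each of their batches weight $M/((1+\eta)T)$. The crew condition holds, the width is at most $M$, and each job is covered with weight in $[1-2\eta,1]$. Initial final batches of one job each, of total weight at most $2\eta n=1$, complete the cover.

It remains to find the routes. The multiplier of $Mc_\tau-r$ depends only on the values of $c_\tau$ on earlier routes. It is thus a step function of $\tau$ with polynomially many steps, and we store it in this form. Up to a constant, the combination charges a price $y_j\in[-M,M]$ for each appearance of $j$ and a price $\pi(t)\in[0,M]$ for each start $t\ge0$. Here $\pi$ is piecewise linear on the grid, with polynomially many pieces.

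Round all prices down to multiples of $\eta/(2n^2+2n)$. This lowers the value of a route by at most $\eta/2$, and $\pi$ becomes a step function with polynomially many steps. A knapsack dynamic program finds a batch of least size for each cardinality and price. A second dynamic program finds the earliest completion time for each number of regular batches and each total price. It suffices to start the next batch either at that time or at the first grid point of a later step of $\pi$. Appending at most one final batch in the same way, we find a route of least rounded price.
\qed\end{proof}

\subsection{Slots and classification}
\subsubsection{Slots.}
Turn non-initial batches of total weight less than $1$ into initial ones, so that the non-initial weight becomes an integer. Sort the non-initial batches by start and cut the list into units of weight $1$. Move all batches of a unit to the earliest start in that unit, which we call its \emph{slot}.

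The slots satisfy the crew condition. Indeed, before the move, the batches that start between slots number $i$ and $i+r$, inclusive, have weight greater than $r$. The move increases the weight started by any given time by at most $1$, and it delays no end. So the width is now at most $M+3$.

\subsubsection{Classes.}
Let $\Lambda_i=M^{-2i}$. For $i\ge1$, \emph{class} $i$ consists of the regular non-initial batches with length in $(\Lambda_{i+1},\Lambda_i]$. The other regular batches form class $0$, and the final batches form the \emph{final class}.

We make the weight of each class an integer. Going through the classes by decreasing index, move weight less than $1$ from class $i$ to class $i-1$. Mark the weight that leaves class $0$ as final. Then add to the final class an empty initial batch of weight less than $1$. The width is now at most $M+5$.

For $i\ge1$, all batches of class $i$ have length at most $\Lambda_i$. Also,
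\begin{equation}\label{eq:short}
\text{the batches of length at most $\Lambda_{i+1}$ in classes $1,\dots,i$ have total weight less than $1$.}
\end{equation}
The batches of these classes lie in $[0,1]$, so their weighted lengths sum to at most $M+5$. If $n_i$ denotes the weight of class $i$, it follows that
\begin{equation}\label{eq:mass}
\sum_{i\ge1}n_i\Lambda_{i+1}\le2M .
\end{equation}

Each slot is shared fractionally by the classes. We apply Lemma~\ref{lem:split}, treating a slot at time $\tau$ as a job of size $1-\tau$. This gives each slot to one class. For every $t$, the number of slots of a class up to time $t$ is within $1$ of the weight of its non-initial batches that start by $t$. Class $i\ge1$ receives exactly $n_i$ slots.

\subsubsection{Blocks.}
Class $0$ and the final class form one \emph{block} each. For $i\ge1$, sort class $i$ by start and cut it into blocks of weight $M^4$, the last of which may be lighter. Sort and cut its slots in the same way. The slot counts of each block are again within $1$ of the corresponding weights. Every block has an integer weight of at most $M^4$. Its batches have size at most $\Lambda$, where $\Lambda=\Lambda_i$ for class $i\ge0$ and $\Lambda=1$ for the final class.

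\subsection{Creating integral batches}
The following lemma is the argument of Bohus \cite{Bo}, applied to weights.

\begin{lemma}\label{lem:orders}
Consider a weighted list with integer total weight $N$, and at most four linear orders on it. In polynomial time we can choose $N$ of its elements, with repetitions, such that in every prefix and suffix of every order the number of chosen elements differs from the weight by $O(\log2N)$.
\end{lemma}
\begin{proof}
Set aside the integer parts of the weights. Cut each order into $O(N)$ consecutive groups of weight at most $2$. Move to a vertex of the polytope of vectors with entries in $[0,1]$ and the same group sums. Only $O(N)$ entries remain fractional.

While $f\ge16$ entries are fractional, restrict each order to them, cut it into $\lceil f/16\rceil$ consecutive groups of at most $16$ elements, and again move to a vertex. At most $4\lceil f/16\rceil\le f/2$ entries stay fractional. Finally, round the remaining entries so that their sum is kept. Each of the $O(\log2N)$ steps keeps the total and changes every prefix sum by at most $16$.
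\qed\end{proof}

We use this lemma only with $N\le2M^8$. Let the integer $D=O(\log M)$ bound its error.

Consider a weighted list of sizes with integer total weight $N$. We say that $N$ job sets \emph{fit} the list, with certain of them as \emph{exceptions}, if the following holds for every $z$: the number of non-exceptional sets of size greater than $z$ is at most the weight of the entries greater than $z$.

\begin{lemma}\label{lem:merge}
Consider a weighted list of \emph{pieces} of size at most $\Lambda$, with integer total weight at most $2M^8$. Each piece is the sum of its \emph{parts}, one in each of at most three positions, and the positions are grouped into \emph{kinds}. For each kind, suppose that we have job sets that fit the list of all parts of that kind. Suppose that there are $e$ exceptions altogether, of total size $s$. Then in polynomial time we can combine all these sets into unions, each with one set per position, that fit the pieces with at most $e+4D$ exceptions of total size at most $s+(e+7D)\Lambda$.
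\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:orders}, ordering the pieces by their size and by the size in each position. For a kind with $c$ positions, the number of chosen parts larger than $z$ is at least the weight of such parts minus $cD$. Hence all but the $cD$ largest non-exceptional sets can be matched, in sorted order, to distinct chosen parts that are at least as large.

At most $e+3D$ sets are left, of total size at most $s+3D\Lambda$. Assign them arbitrarily to the unmatched parts of their kinds. Each chosen piece now defines a union. We call it exceptional if it contains a set assigned arbitrarily, or if the piece is one of the $D$ largest chosen pieces. The other unions satisfy the required inequalities. In every union the matched sets have total size at most $\Lambda$, which gives the size bound.
\qed\end{proof}

We view each weighted batch as $k$ \emph{places}, and give the empty places size zero. Their total weight is an integer. We add this many dummy jobs of size zero and spread them over the empty places, all of which are in the final class. The point of the next lemma is that it creates no additional batch, since such a batch would need an additional maintenance.

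\begin{lemma}\label{lem:batches}
There is an integer $K=O(\log^3M)$, $K\ge D$, with the following property. In polynomial time the jobs can be partitioned into sets of exactly $k$ jobs, with $N$ sets for each block of weight $N$. Dummy jobs appear only in the final class. The sets of each block fit its batch sizes with at most $K$ exceptions, of total size at most $K\Lambda$.
\end{lemma}
\begin{proof}
We divide the places of every block into containers of integer weight, as described below. This defines a fractional assignment of the jobs, and we round it by a single application of Lemma~\ref{lem:split}. The jobs of a container fit its places, with the largest job as the only exception. Fix a block of weight $N\ge1$.

\emph{Case I: $k\le2N$.} The batches are the pieces of level $0$. A piece of level $h$ has $\lfloor k/2^h\rfloor$ places. If this number is at least $2$, divide the piece into two pieces of level $h+1$ and, if the number is odd, a single place. The single places split off at one level form a container, and so do the pieces of the last level.

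Apply Lemma~\ref{lem:merge} level by level from the bottom. The two halves form one kind, and the single place forms another. There are $O(\log2N)$ levels, each of weight at most $kN\le2M^8$, and each adds at most $4D+1$ exceptions. We end with $O(D\log2N)$ exceptions, of total size $O(D\log^22N)\Lambda$.

\emph{Case II: $k>2N$.} Call the $N$ largest and the $N$ smallest places of a batch \emph{outer}, and the others \emph{inner}. Inner places have size at most $\Lambda/N$. Order the batches by the size of their $N$-th smallest place, smallest first, and set aside the first unit of weight. The $N$ smallest places of the batches set aside form the \emph{reserve} container, of weight $N$. Their other places form a container of weight $k-N$. No reserve place is larger than an inner place of a remaining batch.

Sort the remaining batches by non-increasing total size of their inner places, and cut the list into $N-1$ units. The inner places of each unit form a container. After the rounding, replace the largest job of each of these containers by a reserve job. By the last statement of Lemma~\ref{lem:split}, the size of the resulting set is at most the average inner size of its unit. It is therefore at most the inner size of every batch in an earlier unit. Thus these $N-1$ sets fit the inner sizes, with the first set as the only exception.

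Treat the $2N$ outer places of the remaining batches as in Case I. Then join the inner and outer sets by one more application of Lemma~\ref{lem:merge}. This gives $N-1$ sets of $k$ jobs. The unused jobs are those of the container of weight $k-N$, one reserve job, and the $N-1$ replaced jobs. These are exactly $k$ jobs, of total size at most $2\Lambda+\Lambda+\Lambda$. They form one more exception.
\qed\end{proof}

From now on, a \emph{set} is one of these integral batches. Sets of the final class are marked final, and we delete their dummy jobs. All other sets are regular. A nonempty class $i\ge1$ has $U\le\Lambda_i$, so its sets have length at most $(K+1)\Lambda_i$.

\subsection{Scheduling one class}
\begin{lemma}\label{lem:class}
In polynomial time we can give each set either the start $-U$ or its own slot of its class, such that every class has the following properties.
\begin{enumerate}
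\item If it is class $i\ge1$, its sets use exactly its slots.
\item Only $O(K)$ of its sets, of total size $O(K)$, complete after time $1$. We call them \emph{overdue}.
\item Let $\alpha=0$, or let $0\le\alpha\le\Lambda_{i+1}$ if it is class $i\ge1$. For every $t$, the number of its sets that start by $t-\alpha$ and end after $t$ exceeds the weight of its batches with this property by at most $O(K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a block and apply Lemma~\ref{lem:orders} to its batches, ordered by start, by end, and by size. The number of chosen non-initial batches that start by any given time exceeds the number of slots up to that time by at most $2D+1$. So all but $2D+1$ of them can be given distinct slots of the block that are not later than their starts. Chosen initial batches keep the start $-U$. By Lemma~\ref{lem:batches}, all but $K+D$ chosen batches can be given distinct sets that are not larger than they are.

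Call a chosen batch \emph{good} if it has received a start and a set and, in class $i\ge1$, has length greater than $\Lambda_{i+1}$. By \eqref{eq:short} and the order by size, the last condition fails at most $D+1$ times. So all but $O(K)$ chosen batches are good. We place the set of each good batch at the start it received. It then completes no later than that batch. The other $O(K)$ sets are \emph{stray}, and their total size is $O(K)\Lambda$. In class $i\ge1$ they take the remaining slots of the block. In the other two classes they become initial.

The number of sets that start by $t-\alpha$ is at most the weight that starts by $t-\alpha$, plus $O(K)$. The number of good batches that end by $t$ is at least the weight that ends by $t$, minus $O(K)$. The set of each such batch starts by $t-\alpha$ and ends by $t$. Subtracting proves property 3 for the block. Property 2 holds for the block because only stray sets can be overdue.

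It remains to combine the blocks of a class $i\ge1$. The \emph{span} of a block is the closed interval from its first slot to $(K+1)\Lambda_i$ after its last slot. It contains all sets of the block. By \eqref{eq:short} and the width bound, the batches of the class that start in a half-open interval of length $\Lambda_{i+1}$ have weight at most $M+6$. Such an interval thus contains at most $2M$ slots of the class.

The slots of two non-consecutive blocks are therefore at least $\lfloor M^3/2\rfloor\Lambda_{i+1}>(K+1)\Lambda_i$ apart, and every time lies in at most two spans. Only the blocks whose span contains $t$ contribute sets to property 3. Only those whose span contains $1$ have overdue sets.
\qed\end{proof}

\subsection{Combining the classes}
Let $\lambda=6MU$. Class $i\ge1$ is \emph{intermediate} if $\Lambda_{i+1}\ge M\lambda$. Any other nonempty class $i\ge1$ satisfies $U\le\Lambda_i<M^6U$. Counting class $0$ and the final class, at most five nonempty classes are not intermediate. We split each of their overdue sets by Next-Fit into parts of size at most $1$, and make these $O(K)$ parts initial final batches. At every time these classes then exceed their fractional occupancy by only $O(K)$.

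Now consider the intermediate classes. By \eqref{eq:mass},
\begin{equation}\label{eq:count}
\lambda\sum_{i\text{ intermediate}}n_i\le2 .
\end{equation}
The \emph{head} of one of their slots $s$ is $[s,s+\lambda)$. The \emph{tail} of one of their sets or batches, with start $s$ and length $\ell$, is the possibly empty interval $[s+\lambda,s+\ell)$. Let $F_i(t)$ be the weight of the batches of class $i$ whose tails contain $t$.

\begin{lemma}\label{lem:heads}
For every $t$, the number of heads containing $t$ plus $\sum_iF_i(t)$ exceeds the weight of the intermediate batches that occupy $t$ by at most $11$.
\end{lemma}
\begin{proof}
The total number of slots in $(t-\lambda,t]$ equals the non-initial weight that starts there. For each of the at most five other classes, these two quantities differ by at most $2$. So for the intermediate classes together they differ by at most $10$. By \eqref{eq:short}, the intermediate batches that start in $(t-\lambda,t]$ occupy $t$, except for weight less than $1$. None of them is counted in any $F_i(t)$.
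\qed\end{proof}

\begin{lemma}\label{lem:ranges}
In polynomial time we can remove some intermediate sets, including all overdue ones, and give each removed set $X$ a \emph{range}, which is a half-open subinterval of $[0,1]$ of length $\ell(X)+\lambda$. This can be done so that, for every $t$, the number of ranges and of tails of remaining sets that contain $t$ is at most $\sum_iF_i(t)+O(K)$.
\end{lemma}
\begin{proof}
\emph{Removing sets.} Fix an intermediate class $i$ and remove its overdue sets. Then repeatedly remove an inclusion-minimal collection of sets whose tails cover the union of the remaining tails. No point lies in three tails of such a collection, so its tails have total length at most $2$. Let $G_i(t)$ count the remaining tails that contain $t$. Each round lowers every positive value of $G_i$. By Lemma~\ref{lem:class} with $\alpha=\lambda$, after $O(K)$ rounds we have $G_i\le F_i$ everywhere, and we stop.

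A range is at most $2\lambda$ longer than the tail of its set. By \eqref{eq:count}, the ranges needed for one class have total length at most some $L=O(K)$. Once they are positioned, let $Z_i(t)$ count those that contain $t$.

\emph{Almost no area is lost.} Integrating the inequalities that define fitting shows that the sets of a block exceed the weighted total length of its batches by at most $K\Lambda_i$. Each set contributes at most its length plus $\lambda$ to $\int(G_i+Z_i)$. Each batch contributes at least its length minus $\lambda$, times its weight, to $\int F_i$. Hence, wherever the ranges are positioned,
\begin{equation}\label{eq:area}
\int_0^1(G_i+Z_i-F_i)\le2\lambda n_i+K\Lambda_i\Big(\frac{n_i}{M^4}+1\Big).
\end{equation}
By \eqref{eq:mass} and \eqref{eq:count}, the right-hand sides sum to at most $4+K(2/M+2/M^2)\le5$.

\emph{Positioning the ranges.} Let $H=2L+14$. We treat odd and even indices separately, each in increasing order. When we reach class $i$, define on $[0,1)$ the \emph{slack}
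\[\sigma=H+\sum_j(F_j-G_j-Z_j),\]
where $j$ runs over the earlier classes of the same parity. We maintain $\sigma\ge0$. By \eqref{eq:area}, $\int_0^1\sigma\ge H-5$. Each unit of weight and each set adds at most $2$ to the total variation of $\sigma$. By \eqref{eq:mass}, this variation is at most
\[4\sum_{1\le j\le i-2}n_j\le\frac{8M}{\Lambda_{i-1}}=\frac8{M\Lambda_i}.\]

Cut $[0,1)$ into cells of length $M\Lambda_i$. In each cell create $\lfloor\min\sigma\rfloor$ \emph{tracks} that span the cell, where the minimum is taken over the cell. The total length of the tracks is at least
\[\int_0^1\sigma-M\Lambda_i\cdot\frac8{M\Lambda_i}-1\ge H-14=2L .\]
A range of class $i$ has length at most $(K+2)\Lambda_i$, which is at most half a track. So Next-Fit packs all these ranges into the tracks. Then $Z_i\le\sigma$, and since $G_i\le F_i$ the slack stays non-negative. The function $\sigma$ has polynomially many steps and we need at most $n$ tracks, so the cells need not be listed.

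Adding the final inequalities $\sigma\ge0$ of the two parities gives $\sum_i(G_i+Z_i)\le\sum_iF_i+2H$.
\qed\end{proof}

\subsection{Output of the scheme}
The ranges provide machines for the removed sets. It remains to provide crews.

\begin{lemma}\label{lem:insert}
From a fractional timetable of width at most $M+1$ we can compute, in polynomial time, a timetable of width $M+O(\log^3M)$ whose batches complete by time $1$.
\end{lemma}
\begin{proof}
Carry out the steps above. In the slot of each removed set put a \emph{placeholder} that occupies the head of the slot. Every non-initial start is a slot, and no slot is used twice, so the crew condition holds.

At any time, count the batches made from the non-intermediate classes, all heads, the remaining tails, and all ranges. By Lemmas~\ref{lem:class}, \ref{lem:heads} and~\ref{lem:ranges}, this count is at most $M+O(K)\le2M$. Below we put a batch only inside its own range or in place of a placeholder, so the count bounds the width throughout.

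Take the removed sets one at a time. Let $X$ have the range $[s,s+\lambda+\ell(X))$, and cut $[s,s+\lambda)$ into $3M$ half-open intervals of length $2U$. Suppose that one of them contains no start of a batch or placeholder. Then start $X$ at its midpoint. Its maintenance overlaps no other, so the crew condition is kept.

Otherwise at least $3M$ batches and placeholders start in $[s,s+\lambda)$. At most $2M$ of them occupy the time of the last of these starts. So one of them, $Y$, has ended by then. It has length less than $\lambda$, and hence it is a regular batch and not a placeholder. Give $X$ the start of $Y$, and let $Y$ replace a placeholder. The multiset of starts does not change. A placeholder is available, since there was one for each removed set and each step uses at most one.

In both cases $X$ lies inside its range and completes by time $1$. At the end, delete the unused placeholders. A batch can now complete after time $1$ only if it replaced a placeholder whose head contains time $1$. No intermediate batch of the fractional timetable occupies time $1$, so by Lemma~\ref{lem:heads} there are at most $11$ such batches. Each has size less than $\lambda\le1$, and we make them initial and final.
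\qed\end{proof}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial time algorithm for \buc\ that meets the deadline with $r$ crews and $\opt+O(\log^3(\opt+1))$ machines. In particular, \buc\ has an AFPTAS with additive term $O(\log^3(1/\eps))$, whose running time does not depend on $\eps$.
\end{theorem}
\begin{proof}
Run the algorithm of Lemma~\ref{lem:lp} for $M=M_0,M_0+1,\dots$ until it returns a fractional timetable of width at most $M+1$. This happens for some $M\le\max\{\opt,M_0\}$. Lemmas~\ref{lem:insert} and~\ref{lem:timetable} give the first claim. The second follows because, for every constant $C$, we have $C\log^3(x+1)\le\eps x+O(\log^3(1/\eps))$ for all $x\ge1$.
\qed\end{proof}

\end{document}
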